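# Approximating a Walrasian Equilibrium in Ascending Auctions with Real-Valued Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many iterations an ascending auction with anonymous item prices needs in order to stop within $L_\infty$ distance $\varepsilon$ of a Walrasian equilibrium price vector. The bidders have real-valued strong gross substitutes valuations and report only their demands. For $n$ items worth at most $P$ per unit, Murota, Shioura, and Yang gave an auction with about $nP/\varepsilon$ iterations. We determine how far the factor $n$ can be lowered. Suppose that each item has $U$ units, that there are at least $n+2$ bidders, and that $P/\varepsilon\to\infty$ while the size of the market is fixed. Then the best factor for deterministic auctions is $\Theta(\min\{n,\sqrt{nU}\})$, and it is exactly $n$ if $U\ge n$. Randomization with constant success probability saves at most a constant factor. The upper bound uses one demanded bundle per bidder in each iteration, and has an additive term polynomial in the number of bidders and the total supply.

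## 1 Introduction

For integer-valued gross substitutes valuations, the number of iterations of the ascending auction depends on the distance to an equilibrium and not on the number of items [15]. For real-valued valuations, a price increment can carry the auction past a point at which demand changes. The increment cannot be withdrawn, and an overpriced item may push up the prices of its substitutes. The aim of this paper is to determine how much these errors accumulate, and hence how small the increments have to be.

**Multi-Unit Auction and Approximate Equilibrium** Let $N=\{1,\dots,n\}$ be the set of items and $M=\{1,\dots,m\}$ the set of bidders. Item $i$ has $u(i)\ge1$ units. We write $x(Y)=\sum_{i\in Y}x(i)$, $x^+=x\vee\mathbf 0$, $\chi_Y$ for the characteristic vector of $Y$, and $\|\cdot\|$ for the $L_\infty$ norm. Put $U=\|u\|$ and $S=u(N)$.

Bidder $j$ has a nondecreasing valuation $f_j:[\mathbf 0,u]_{\mathbb Z}\to\mathbb R$. For a price vector $p$, let $V_j(p)$ be the maximum of $f_j(x)-p^\top x$, and let the *demand set* $D_j(p)$ be the set of maximizers. We call $p$ an *equilibrium price vector* if $u=\sum_j x_j$ for some $x_j\in D_j(p)$. As in [15], a vector is an *$\varepsilon$-approximate equilibrium price vector* if its distance from some equilibrium price vector is less than $\varepsilon$. A market is *$P$-bounded* if $f_j(\chi_i)-f_j(\mathbf 0)\le P$ for all $i$ and $j$.

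**Gross Substitutes Condition and Discrete Convexity** All valuations in this paper are M$^\natural$-concave in the sense of [12]. For concave-extensible functions this is the same as the strong gross substitutes condition [7, 11, 15], the multi-unit form of the condition of Kelso and Crawford [10]. We use two known facts about the *Lyapunov function*
$$L(p)=\sum_{j\in M}V_j(p)+u^\top p .$$
First, its minimizers are exactly the equilibrium price vectors [1, 15]. Second, it is polyhedral L$^\natural$-convex [13, 15]:
$$L(p)+L(q)\ge L((p+\lambda\mathbf 1)\wedge q)+L(p\vee(q-\lambda\mathbf 1))\qquad(p,q\in\mathbb R^n,\ \lambda\ge0).\tag{1}$$
The case $\lambda=0$ is submodularity. Monotonicity of the valuations gives $L(p^+)\le L(p)$, so there is a least nonnegative equilibrium price vector $p^*$. In a $P$-bounded market, $\|p^*\|\le P$.

**Ascending Auctions** An *ascending auction* posts price vectors $\mathbf 0\le p^1\le p^2\le\cdots$, one in each *iteration*, and outputs the last one. It knows $m$ and $u$, and may use all earlier reports in any way. It has *look-ahead* $\rho\ge0$ if in iteration $t$ it learns $D_j(p)$ for every $j$ and every $p$ with $p^t\le p\le p^t+\rho\mathbf 1$. The usual demand oracle is the case $\rho=0$.

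For integer valuations, Murota, Shioura, and Yang [15, 16] showed that the auction of Gul and Stacchetti [8] and Ausubel [1] takes $\|p^*\|+1$ iterations. For real valuations they proposed the algorithm $\varepsilon'$-Ascend [15, Section A.11], with $\varepsilon'=\varepsilon/n$. It repeatedly replaces $p$ by the vector $p+\varepsilon'\chi_X$ with the smallest value of $L$. This is an ascending auction with look-ahead $\varepsilon/n$, and it takes at most $\lceil nP/\varepsilon\rceil+1$ iterations. The factor $n$ comes from a proximity theorem. A similar factor appears in the approximate auction of Demange, Gale, and Sotomayor [4] for unit-demand bidders, whose price error is at most $\min\{m,n\}$ increments.

Later work for integer valuations gives long steps [19], faster price updates [5], and a wider choice of sets to raise [14]. If prices may also decrease, cutting plane methods need a number of demand queries that is only polylogarithmic in the price range [18]. Limitations of ascending auctions are known for Vickrey payments [8] and for allocation with general valuations [2]. To our knowledge, it was not known whether the factor $n$ can be reduced, or whether any factor growing with $n$ is necessary.

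**Our Contribution** We prove two results:

(i) a lower bound on the number of iterations of every ascending auction,

(ii) an ascending auction whose leading term matches this bound up to a constant factor when all items have the same supply.

Call the supply *$k$-divisible* if $N$ can be partitioned into sets $N_1,\dots,N_k$ with $u(N_g)\ge k$ for every $g$.

**Theorem 1.1.** *Let the supply be $k$-divisible, $m\ge k+2$, and $P>2\varepsilon$. Suppose that a deterministic ascending auction with look-ahead $\rho$ outputs an $\varepsilon$-approximate equilibrium price vector within $R$ iterations in every $P$-bounded market. Then*
$$R\ge\frac{P-2\varepsilon}{\rho+\varepsilon/k}.$$

If every item has at least $n$ units, we can take $k=n$. The bound is then $n(P/\varepsilon-2)$ for $\rho=0$, and half of this for the look-ahead used by $\varepsilon'$-Ascend. One might hope to avoid the bound by correcting the prices after the auction, or by randomizing so that errors cancel. Neither helps by more than a constant factor in the leading term.

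**Theorem 1.2.** *Let $k,m,P,\varepsilon$ be as in Theorem 1.1. Consider an ascending auction with look-ahead $\rho$ that always stops within $R$ iterations in $P$-bounded markets.*

(i) *Suppose that it is deterministic but may output an arbitrary vector, and that the output is an $\varepsilon$-approximate equilibrium price vector in every such market. Then $R\ge(P-2\varepsilon)/(\rho+2\varepsilon/k)$.*

(ii) *Suppose that it is randomized, and that in every such market its last price vector is an $\varepsilon$-approximate equilibrium price vector with probability at least $\alpha$. Then $R\ge(\alpha P-5\varepsilon)/(2\rho+4\varepsilon/k)$.*

A $k$-divisible supply has $k\le\sqrt S$. The second result shows that this square root is the true order.

**Theorem 1.3.** *Let $\kappa=\min\{n,\sqrt{2S}+1\}$, $\varepsilon>0$, and $0<\theta\le1$. There is a deterministic ascending auction that outputs a vector $p\ge p^*$ with $\|p-p^*\|<\varepsilon$ in at most*
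$$(1+\theta)\,\kappa\,\frac{\|p^*\|}{\varepsilon}+\frac{(mS)^{O(1)}}{\theta}$$
*iterations. In each iteration it uses only one arbitrary bundle of $D_j(p^t)$ from each bidder.*

**Corollary 1.4.** *Fix $n$, $u=U\mathbf 1$, and $m\ge n+2$. Let $R^*$ be the least worst-case number of iterations of a deterministic ascending auction with $\rho=0$ that outputs an $\varepsilon$-approximate equilibrium price vector in every $P$-bounded market. As $P/\varepsilon\to\infty$,*
$$\tfrac12\min\{n,\sqrt{nU}\}\le\liminf\frac{R^*}{P/\varepsilon}\le\limsup\frac{R^*}{P/\varepsilon}\le\min\{n,\sqrt{2nU}+1\}.$$
*For $U\ge n$ the limit exists and equals $n$. For $U=1$ the left-hand side can be replaced by $\lfloor\sqrt n\rfloor$.*

For the lower bound, take $k=n$ in Theorem 1.1 if $U\ge n$. Otherwise put $a=\lfloor\sqrt{n/U}\rfloor$ and form $k=aU\ge\sqrt{nU}/2$ sets of at least $a$ items each. For the upper bound, let $\theta\to0$ after taking the limit in Theorem 1.3.

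The additive term in Theorem 1.3 does not depend on $\varepsilon$ or on the valuations. Its degree is large, so the theorem improves on $\varepsilon'$-Ascend only when $P/\varepsilon$ exceeds a polynomial in $mS$. Some additive term is necessary (Section A.6). We do not determine its order, or the exact leading constant for $U<n$.

**Our Technique** In the markets used for the lower bounds, the overpricing of one group of items keeps the other groups in excess demand above their equilibrium prices. Each of the $k$ groups therefore adds its own error to the errors already made.

The upper bound rests on the potential
$$\Psi(p)=L(p)-L(p\wedge p^*)\ge0 .$$
An increment $\delta$ adds at most $\delta$ to $\Psi$ for each unit of supply that it leaves overpriced. Our auction charges each unit in this way for at most one large increment. On the other hand, steepest descent of $L$ spends at least $h$ of the potential to lead an item to height $h$ above its equilibrium price. Errors $\delta,2\delta,\dots,k\delta$ thus cost about $k^2\delta/2$ out of a budget of $S\delta$. This last count resembles the analysis of Hopcroft and Karp [9].

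## 2 Properties of the Lyapunov Function

In this section we describe steepest descent of $L$ in continuous time, and its effect on $\Psi$. From now on, posted price vectors and base points are nonnegative. To break ties we use
$$G(p)=(n+1)L(p)+p(N),$$
which also satisfies (1). Bundles $x_j\in D_j(p)$ give the subgradient
$$v(p)=(n+1)\Big(u-\sum_j x_j\Big)+\mathbf 1$$
of $G$ at $p$. Put $K=(n+2)mS$. Both $L$ and $G$ are maxima of finitely many affine functions whose gradients are integer vectors of $L_1$ norm at most $K$. Hence they are $K$-Lipschitz, and their directional derivatives along $\pm\chi_Y$ are integers. Applying (1) to $x$, $x'+t\mathbf 1$, and $\lambda=t$ gives
$$G(x')-G(x)\le G(x'+t\mathbf 1)-G(x+t\mathbf 1)\qquad(x\le x',\ t\ge0).\tag{2}$$

Let $B(p,\lambda)=\{x\mid p\le x\le p+\lambda\mathbf 1\}$. Let $\Gamma_p(\lambda)$ be the least minimizer of $L$ on this box, and $\varphi_p(\lambda)$ the minimum of $G$ on it. The function $\varphi_p$ is nonincreasing, convex, and piecewise linear.

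Propositions 2.1–2.4 are variants of known properties of steepest descent for L$^\natural$-convex functions (see [6, 15, 19]). They are proved in Section A.1.

**Proposition 2.1.** *Let $y=\Gamma_p(\lambda)$ and $x\in B(p,\lambda)$.*

(i) *If $x\le y$, then $L(x)-L(y)\ge\|x-y\|$.*

(ii) *$G(x)-G(y)\ge\|x-y\|$. In particular, $y$ is the only minimizer of $G$ on $B(p,\lambda)$.*

For an integer $s\ge0$, we measure the remaining descent that is steeper than $s$ by
$$E_s(p)=\sup_{d\ge\mathbf 0}\{G(p)-G(p+d)-s\|d\|\}=\sup_{t\ge0}\{G(p)-\varphi_p(t)-st\}.$$
This value is finite, nonnegative, and nonincreasing in $s$.

**Proposition 2.2.** *The function $E_s$ is $2K$-Lipschitz. For $\lambda\ge0$ we have $E_s(p+\lambda\mathbf 1)\le E_s(p)$ and $E_s(\Gamma_p(\lambda))\le E_s(p)$.*

For a nonempty set $X$ and an integer $s\ge1$, call $(X,s)$ *admissible at $y$* if the directional derivatives satisfy $G'(y;\chi_X)\ge-s$ and $G'(y;\chi_Y)\ge-s+1$ for all $Y\ne X$.

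**Proposition 2.3.** (i) *Suppose that $\varphi_p$ has slope $-s$ on $[\lambda,\lambda+\mu]$, where $\mu>0$. Then $s\in\{0,\dots,K\}$, and $\Gamma_p(\lambda+\mu)=\Gamma_p(\lambda)+\mu\chi_X$ for some $X$. If $s=0$, then $X=\emptyset$. Otherwise $(X,s)$ is admissible at $\Gamma_p(\lambda)+t\mathbf 1$ for every $t\ge0$.*

(ii) *Suppose that $(X,s)$ is admissible at $y$. Then $E_s(y)=0$. Moreover, there is $t_0\ge0$ such that $z=y+t_0\chi_X$ satisfies $z=\Gamma_y(t_0)$ and $E_{s-1}(z)=0$, and*
$$G(y+t\chi_X)\ge G(y)-st+(t-t_0)^+\qquad(t\ge0),\tag{3}$$
*with equality for $t\le t_0$.*

Define the errors $e^+(p)=\|(p-p^*)^+\|$ and $e^-(p)=\|(p^*-p)^+\|$.

**Proposition 2.4.** *We have $e^+(\Gamma_p(\lambda))\le e^+(p)$ and $e^-(\Gamma_p(\lambda))\le(e^-(p)-\lambda)^+$.*

The next property is the source of the square root. Note that $\Psi$ is $2K$-Lipschitz and that $\Psi(\mathbf 0)=0$.

**Proposition 2.5.** *We have $\Psi\ge0$. For $y\ge p$ and $d=(y-(p\vee p^*))^+$,*
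$$\Psi(y)\le\Psi(p)+u^\top d .$$
*If moreover $y=\Gamma_p(\lambda)$, then $\Psi(y)\le\Psi(p)-\|d\|$.*

*Proof.* Submodularity gives $\Psi(p)\ge L(p\vee p^*)-L(p^*)\ge0$. The vectors $p$ and $y\wedge p^*$ have meet $p\wedge p^*$ and join $y-d$. Submodularity for this pair reads
$$\Psi(y)-\Psi(p)\le L(y)-L(y-d).$$
The right-hand side is at most $u^\top d$, because each $V_j$ is nonincreasing. If $y=\Gamma_p(\lambda)$, it is at most $-\|d\|$ by Proposition 2.1(i), because $p\le y-d\le y$. □

## 3 Lower Bounds for Number of Iterations

In this section we construct a family of markets and prove the deterministic lower bounds. Fix a partition $N_1,\dots,N_k$ with $u(N_g)\ge k$, and call the indices $g\in[k]=\{1,\dots,k\}$ *groups*.

Let $q,w\in\mathbb R^k$ satisfy $q(g)>0$, $w(g)\ge0$, and $b(g):=q(g)+w(g)\le P$ for all $g$. Write $\hat w(T)=\max_{g\in T}w(g)$, with $\hat w(\emptyset)=0$. For a bundle $x$, let $T(x)=\{g\mid x(N_g)=0\}$ be the set of groups that it omits. In the market $\mathcal M(q,w)$, bidders $1,\dots,k+1$ all have the valuation
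$$f(x)=b([k]\setminus T(x))+\hat w(T(x))-\hat w([k]).$$
Bidder $k+2$ has the valuation $P\sum_g\min\{x(N_g),u(N_g)-k\}$, and serves to absorb the supply beyond $k$ units per group. All other bidders have the zero valuation.

**Lemma 3.1.** *The market $\mathcal M(q,w)$ is $P$-bounded, and its valuations are nondecreasing and M$^\natural$-concave. Its only equilibrium price vector is given by $p(i)=q(g)$ for $i\in N_g$.*

The proof is in Section A.2. For $p\ge\mathbf 0$, put $\pi_p(g)=\min_{i\in N_g}p(i)$ and
$$\Phi_p(T)=\sum_{g\in T}(\pi_p(g)-b(g))+\hat w(T)\qquad(T\subseteq[k]).$$
A bidder with valuation $f$ demands $x$ exactly when $T(x)$ maximizes $\Phi_p$ and $p^\top x=\sum_{g\notin T(x)}\pi_p(g)$. The demand sets at $p$ therefore depend on $(q,w)$ only through $\arg\max\Phi_p$. We write $\pi^t$ for $\pi_{p^t}$.

Suppose that a deterministic auction stops within $R$ iterations in every $P$-bounded market, and that $\delta>0$ satisfies
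$$R(\rho+\delta)<P-k\delta.\tag{4}$$
We run it for at most $R$ iterations against the following adversary. The adversary keeps a list $g_1,\dots,g_l$ of *closed* groups, and a number $\tau(g)$ for each other, *open*, group. Initially $l=0$ and $\tau=\mathbf 0$.

**Adversary** (iteration $t$)

Step 1: While some open $g$ has $\pi^t(g)-(l+1)\delta>\tau(g)$, set $l:=l+1$, $g_l:=g$, and $w(g):=l\delta$, and choose $q(g)$ with
$$\tau(g)<q(g)<\min\{\pi^t(g)-l\delta,\ P-k\delta\}.$$

Step 2: Set $l_t:=l$. For each open $g$, set $\tau(g):=\max\{\tau(g),\ \pi^t(g)+\rho-l_t\delta\}$.

Step 3: For all $p\in B(p^t,\rho)$, answer as if $F_t=\{g_1,\dots,g_{l_t}\}$ were the only maximizer of $\Phi_p$.

By the exit condition of Step 1, Step 2 raises $\tau(g)$ by at most $\rho+\delta$. Hence $\tau(g)\le R(\rho+\delta)$ throughout, and by (4) the choice in Step 1 is possible. When the run ends, we append the open groups to the list in any order. For these groups we set $w(g_l)=l\delta$ and $q(g_l)=P-k\delta$. Put $b=q+w$.

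**Proposition 3.2.** *All answers of the adversary are correct both in $\mathcal M(q,w)$ and in $\mathcal M(b,\mathbf 0)$.*

*Proof.* Let $p\in B(p^t,\rho)$. Step 1 and the monotonicity of prices give
$$\pi_p(g_l)-b(g_l)>0\qquad(l\le l_t).$$
For $l>l_t$, the number $q(g_l)$ exceeds every value taken by $\tau(g_l)$. Step 2 then gives $\pi_p(g_l)<q(g_l)+l_t\delta$, that is,
$$\pi_p(g_l)-b(g_l)<-(l-l_t)\delta\qquad(l>l_t).$$
These inequalities prove the statement for $\mathcal M(b,\mathbf 0)$.

In $\mathcal M(q,w)$, the first inequality shows that every maximizer contains $F_t$. Let $T\supsetneq F_t$, and let $l$ be the largest index with $g_l\in T$. Then $\hat w(T)-\hat w(F_t)=(l-l_t)\delta$, and the second inequality gives $\Phi_p(T)<\Phi_p(F_t)$. □

In particular, the auction does stop against the adversary, and it has the same output in the two markets.

*Proof of Theorem 1.1.* Take $\delta=\varepsilon/k$ and assume $R(\rho+\delta)<P-2\varepsilon$, so that (4) holds. Let $t$ be the last iteration. If $g_k$ was closed during the run, then $\pi^t(g_k)>q(g_k)+\varepsilon$, and the output is wrong in $\mathcal M(q,w)$. Otherwise $\pi^t(g_k)\le\tau(g_k)+\varepsilon<P-\varepsilon$ and $b(g_k)=P$, so the output is wrong in $\mathcal M(b,\mathbf 0)$. □

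*Proof of Theorem 1.2(i).* Take $\delta=2\varepsilon/k$. If the bound fails, then (4) holds. The equilibrium prices of the two markets differ by $w(g_k)=2\varepsilon$ on $N_{g_k}$, so no output is correct for both. □

Against a randomized auction the order of the groups cannot be chosen adaptively. We use instead $w=\varepsilon\mathbf 1$ and a random $q$, for which errors accumulate in any order. Theorem 1.2(ii) is proved in this way in Section A.3.

## 4 Ascending Auction with Two Increments

In this section we prove Theorem 1.3. The auction works in stages. Each stage finds a steepest descent direction and follows it until the slope changes. It starts with a fine increment $\eta$, and switches to a coarse increment $\delta$ only after a long distance. As a result, an item that is already overpriced at the start of a stage never receives a coarse increment.

With real valuations we cannot expect to post a price at which bidders are exactly indifferent. The direction has to be found from nearby prices, and these must also be posted in ascending order. The following procedure, constructed in Section A.4, does this.

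**Proposition 4.1.** *There are a positive integer $C=K^{O(1)}$ and a procedure* Probe *with the following properties. Given $\eta>0$ and the last posted vector $p$, it posts at most $C$ ascending price vectors in $B(p,C\eta)$ and returns $s\in\{0,\dots,K\}$.*

(i) *If $s=0$, the last vector that it posts is at least $p^*$.*

(ii) *If $s\ge1$, then $E_{s-1}(p)\ge5K\eta$. The procedure also returns a set $X$ and a vector $r\in B(p,C\eta)$ that is at least the last posted vector. There is a vector $y$ with $\|r-y\|\le\eta/(3K)$ such that $(X,s)$ is admissible at $y$ and $E_{s'}(y)\le E_{s'}(p)$ for all $s'\ge0$.*

We set
$$\delta=\frac{\varepsilon}{(1+\theta)\kappa},\qquad\eta=\frac{\delta}{\lceil18K(K+1)^2C/\theta\rceil},\qquad\Lambda=3K\delta .$$

**Algorithm** TwoIncrement

Step 0: Post $p:=\mathbf 0$.

Step 1: Run Probe. If $s=0$, output the last posted vector and stop.

Step 2: Post $r+t'\chi_X$ for $t'=\eta,2\eta,\dots,\Lambda,\ \Lambda+\delta,\Lambda+2\delta,\dots$, until the reported subgradient satisfies $v(X)>-s$.

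Step 3: Let $p$ be the last posted vector, and go to Step 1.

Step 2 ends because $s\ge1$ and $G$ is bounded below on the nonnegative orthant. A *stage* is one pass through Steps 1–3; the final stage consists of Step 1 only. In a non-final stage, let $t'$ be the last value used in Step 2 and $t$ the preceding value, with $t=0$ if $t'=\eta$. Put
$$a=r+t\chi_X,\qquad p'=r+t'\chi_X .$$
The stage is *long* if $t\ge\Lambda$, in which case $t'-t=\delta$. Otherwise it is *short*, and $t'-t=\eta$.

**Lemma 4.2.** *In every non-final stage, $\|a-\Gamma_r(t)\|\le\eta$. There are at most $K$ long stages, and at most $(K+1)^2$ stages in total.*

The proof is in Section A.5.

*Proof of Theorem 1.3.* Put $\omega=C\eta$ and $\xi=6K(K+1)^2\omega$. Then $\eta\le\omega$ and $3\xi\le\theta\delta$. The output is at least $p^*$ by Proposition 4.1(i), so we have to bound $e^+$ and count the iterations.

Consider a non-final stage that starts at $p$. Since $\|r-p\|\le\omega$, Proposition 2.4 and Lemma 4.2 give $e^+(a)\le e^+(p)+2\omega$. The last increment of a short stage adds at most $\omega$, and so does the final stage. Hence, apart from the last increments of long stages, $e^+$ grows by at most $3\omega(K+1)^2\le\xi$ in the whole run. In particular,
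$$e^+\le K\delta+\xi\le(K+1)\delta\quad\text{throughout the run}.\tag{5}$$
For the $j$-th long stage, define
$$A_j=\{i\in X\mid p'(i)>p^*(i)\},\qquad h_j=\max_{i\in X}\,(p'(i)-p^*(i))^+ .$$

**Claim 1:** In a long stage, $r(i)\le p^*(i)$ for all $i\in X$. The sets $A_j$ are pairwise disjoint.

[Proof of Claim 1] By (5), $r(i)=a(i)-t\le p^*(i)+(K+1)\delta-\Lambda\le p^*(i)$. An item of $A_j$ stays above its equilibrium price, so it is not in the set $X$ of any later long stage. [End of Proof of Claim 1]

**Claim 2:** $\sum_j(h_j-\delta)^+\le\delta S+\xi$.

[Proof of Claim 2] We follow $\Psi$ along $p,\ r,\ \Gamma_r(t),\ a,\ p'$. The first and third moves add at most $2K\omega$ each. The second adds nothing, by Proposition 2.5. In a short stage the fourth adds at most $2K\omega$, so $\Psi(p')\le\Psi(p)+6K\omega$.

In the $j$-th long stage, Claim 1 gives $\|(a-(r\vee p^*))^+\|=(h_j-\delta)^+$. By Proposition 2.5 and Lemma 4.2, the second move lowers $\Psi$ by at least $(h_j-\delta)^+-\omega$. By Proposition 2.5 again, the fourth move adds at most $\delta u(A_j)$. Thus
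$$\Psi(p')\le\Psi(p)+6K\omega-(h_j-\delta)^++\delta u(A_j).$$
Sum over the non-final stages, and use $\Psi(\mathbf 0)=0$, $\Psi\ge0$, and the disjointness of the $A_j$. [End of Proof of Claim 2]

Let $H_0=0$ and $H_j=\max\{h_1,\dots,h_j\}$, and let $H$ be the last of these numbers. Put $\delta'=\delta+\xi$. The last increment of the $j$-th long stage changes $e^+$ to $\max\{e^+(a),h_j\}$, and $h_j\le e^+(a)+\delta$. By induction, $e^+(a)\le H_{j-1}+\xi$ in that stage. It follows that $H_j\le H_{j-1}+\delta'$, and that the output has $e^+\le H+\xi$.

Since $h_j>0$ requires $A_j\ne\emptyset$, Claim 1 gives $H\le n\delta'$.

For a second bound, note that the sequence $H_j$ rises from $0$ to $H$ in steps of at most $\delta'$. So for every integer $l\ge0$ with $H-l\delta'>0$, some $h_j$ lies in $[H-l\delta',\,H-(l-1)\delta')$. These intervals are disjoint, and Claim 2 yields
$$\frac{((H-\delta')^+)^2}{2\delta'}\le\sum_{l\ge1}(H-l\delta')^+\le\sum_j(h_j-\delta)^+\le\delta'S .$$
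Hence $H\le(\sqrt{2S}+1)\delta'$. The output therefore satisfies
$$e^+\le\kappa\delta'+\xi\le\kappa(\delta+2\xi)<(1+\theta)\kappa\delta=\varepsilon .$$

It remains to count the iterations. Probes and fine increments use at most $(K+1)^2(C+\Lambda/\eta)=K^{O(1)}/\theta$ iterations. A long stage has $(t-\Lambda)/\delta+1$ coarse increments. In such a stage, (5) implies $e^-(r)\ge t-(K+1)\delta$. Proposition 2.4 and Lemma 4.2 then give
$$e^-(r)-e^-(a)\ge\min\{t,e^-(r)\}-\eta\ge t-\Lambda .$$
The value $e^-$ starts at $\|p^*\|$ and never increases. So there are at most $\|p^*\|/\delta+K$ coarse increments in total. Since $n\le S$, we have $K\le3mS^2$, and the stated bound follows. □

## References

[1] L. M. Ausubel. An efficient dynamic auction for heterogeneous commodities. Amer. Econ. Rev. 96 (2006) 602–629.

[2] L. Blumrosen and N. Nisan. Informational limitations of ascending combinatorial auctions. J. Econ. Theory 145 (2010) 1203–1223.

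[3] S. Bubeck. Convex optimization: algorithms and complexity. Found. Trends Mach. Learn. 8 (2015) 231–357.

[4] G. Demange, D. Gale, and M. Sotomayor. Multi-item auctions. J. Polit. Econ. 94 (1986) 863–872.

[5] K. Eickhoff, M. Neuwohner, B. Peis, N. Rieken, L. Vargas Koch, and L. A. Végh. Faster dynamic auctions via polymatroid sum. arXiv:2310.08454.

[6] S. Fujishige, K. Murota, and A. Shioura. Monotonicity in steepest ascent algorithms for polyhedral L-concave functions. J. Oper. Res. Soc. Japan 58 (2015) 184–208.

[7] S. Fujishige and Z. Yang. A note on Kelso and Crawford's gross substitutes condition. Math. Oper. Res. 28 (2003) 463–469.

[8] F. Gul and E. Stacchetti. The English auction with differentiated commodities. J. Econ. Theory 92 (2000) 66–95.

[9] J. E. Hopcroft and R. M. Karp. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. SIAM J. Comput. 2 (1973) 225–231.

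[10] A. S. Kelso and V. P. Crawford. Job matching, coalition formation, and gross substitutes. Econometrica 50 (1982) 1483–1504.

[11] P. Milgrom and B. Strulovici. Substitute goods, auctions, and equilibrium. J. Econ. Theory 144 (2009) 212–247.

[12] K. Murota. Discrete Convex Analysis. SIAM, 2003.

[13] K. Murota and A. Shioura. Extension of M-convexity and L-convexity to polyhedral convex functions. Adv. Appl. Math. 25 (2000) 352–427.

[14] K. Murota and A. Shioura. Extension of excess demand ascending auction to multi-demand bidder model by discrete convex analysis approach. arXiv:2604.27765, 2026.

[15] K. Murota, A. Shioura, and Z. Yang. Computing a Walrasian equilibrium in iterative auctions with multiple differentiated items. Discussion Papers in Economics 13/13, University of York, 2013.

[16] K. Murota, A. Shioura, and Z. Yang. Time bounds for iterative auctions: a unified approach by discrete convex analysis. Discrete Optim. 19 (2016) 36–62.

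[17] A. S. Nemirovsky and D. B. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.

[18] R. Paes Leme and S. C. Wong. Computing Walrasian equilibria: fast algorithms and structural properties. Math. Program. 179 (2020) 343–384.

[19] A. Shioura. Algorithms for L-convex function minimization: connection between discrete convex analysis and other research fields. J. Oper. Res. Soc. Japan 60 (2017) 216–243.

## A Appendix

### A.1 Proof of Propositions 2.1–2.4

Every $d\ge\mathbf 0$ has a *chain decomposition* $d=\sum_{l=1}^h\lambda_l\chi_{X_l}$, where $\emptyset\ne X_1\subsetneq\dots\subsetneq X_h$, $\lambda_l>0$, and $\sum_l\lambda_l=\|d\|$. For $F\in\{L,G\}$ and either sign,
$$F(p\pm d)-F(p)\ge\sum_l\lambda_lF'(p;\pm\chi_{X_l}).\tag{6}$$
Indeed, (1) with $q=p+d$ and $\lambda=\lambda_h$ gives
$$F(p)+F(p+d)\ge F(p+\lambda_h\chi_{X_h})+F(p+d-\lambda_h\chi_{X_h}).$$
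Induction on $h$ and convexity prove (6) with the plus sign. The minus sign follows because $x\mapsto F(-x)$ also satisfies (1).

*Proof of Proposition 2.1.* (i) Take the chain decomposition of $y-x$. For small $t>0$, the vector $y-t\chi_{X_l}$ lies in the box and is not a minimizer of $L$ there. So the integer $L'(y;-\chi_{X_l})$ is at least $1$, and (6) applies.

(ii) By submodularity,
$$G(x)-G(y)\ge\{G(x\vee y)-G(y)\}+\{G(x\wedge y)-G(y)\}.$$
The first term is at least $\|(x-y)^+\|$, since $L(x\vee y)\ge L(y)$. By (i), the second is at least $(n+1)\|(y-x)^+\|-n\|(y-x)^+\|$. □

*Proof of Proposition 2.2.* The Lipschitz bound follows from that of $G$, and the first inequality follows from (2). For $y=\Gamma_p(\lambda)$ we have $B(y,t)\subseteq B(p,\lambda+t)$. Together with the convexity of $\varphi_p$, this gives
$$G(y)-\varphi_y(t)\le\varphi_p(\lambda)-\varphi_p(\lambda+t)\le G(p)-\varphi_p(t),\tag{7}$$
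which proves the second inequality. □

*Proof of Proposition 2.3.* (i) Let $y=\Gamma_p(\lambda)$ and $y'=\Gamma_p(\lambda+\mu)$. If $s=0$, uniqueness in Proposition 2.1(ii) gives $y'=y$. Assume $s>0$.

The vectors $y\wedge y'$ and $y\vee(y'-\mu\mathbf 1)$ lie in $B(p,\lambda)$. The vectors $y\vee y'$ and $(y+\mu\mathbf 1)\wedge y'$ lie in $B(p,\lambda+\mu)$. Apply (1) to $G$ at $y,y'$, with the parameters $0$ and $\mu$. Uniqueness of the minimizers gives $y\le y'\le y+\mu\mathbf 1$.

For every $Y$ and $0\le t\le\mu$, the vector $y+t\chi_Y$ lies in $B(p,\lambda+t)$. Hence $G'(y;\chi_Y)\ge-s$. Equality holds for at most one $Y$, since it implies $y+t\chi_Y=\Gamma_p(\lambda+t)$ for small $t$. Applying (6) to $y'-y$, we obtain
$$-s\mu\ge\sum_l\lambda_lG'(y;\chi_{X_l})\ge-s\|y'-y\|\ge-s\mu .$$
So the chain consists of a single set $X$, with coefficient $\mu$ and $G'(y;\chi_X)=-s$. Thus $s$ is an integer at most $K$, and $(X,s)$ is admissible at $y$. By (2), it is admissible at $y+t\mathbf 1$ as well.

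(ii) Inequality (6) gives $E_s(y)=0$, that is, $\varphi_y(t)\ge G(y)-st$ for all $t$. Let $t_0$ be the largest $t\ge0$ with $G(y+t\chi_X)=G(y)-st$. It exists because $G$ is bounded below on this ray. By convexity the equality holds on all of $[0,t_0]$, and so $z=\Gamma_y(t_0)$.

Suppose that $\varphi_y(t)=G(y)-st$ for some $t>t_0$. Then $\varphi_y$ has slope $-s$ on $[0,t]$. By (i), $\Gamma_y(t)=y+t\chi_Y$ for a set $Y$ with $G'(y;\chi_Y)=-s$. Admissibility forces $Y=X$, contrary to the choice of $t_0$.

The slopes of $\varphi_y$ are integers, so they are at least $-s+1$ beyond $t_0$. This proves (3). The first inequality in (7) then gives $E_{s-1}(z)=0$. □

*Proof of Proposition 2.4.* Let $y=\Gamma_p(\lambda)$. Apply (1) to $p^*$ and $y$, with the parameter $\mu=e^+(p)$. Since $p^*$ minimizes $L$, we get $L((p^*+\mu\mathbf 1)\wedge y)\le L(y)$. This vector lies in $B(p,\lambda)$ and is at most $y$, so it equals $y$. Hence $e^+(y)\le\mu$.

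Next apply (1) to $y$ and $p^*$, with $\mu=(e^-(p)-\lambda)^+$. The vector $y\vee(p^*-\mu\mathbf 1)$ lies in $B(p,\lambda)$, so $L((y+\mu\mathbf 1)\wedge p^*)\le L(p^*)$. Since $p^*$ is the least nonnegative minimizer, $p^*\le y+\mu\mathbf 1$. □

### A.2 Proof of Lemma 3.1

We use the following facts from [12, Sections 6.3, 6.4, and 9.6]. Maximum-value functions and laminar concave functions are M$^\natural$-concave. M$^\natural$-concavity is preserved by the substitution $x\mapsto\mathbf 1-x$, by adding an affine function, by restriction to an interval, and by convolution. It is also preserved by splitting a variable into a sum of nonnegative integer variables, which is a transformation by a network.

It follows that
$$h(Z)=b(Z)+\hat w([k]\setminus Z)-\hat w([k])\qquad(Z\subseteq[k])$$
is M$^\natural$-concave. Adding $g$ to $Z$ raises $h$ by an amount between $q(g)$ and $b(g)$. Split variable $g$ into the variables of $N_g$, convolve with the zero function on $[\mathbf 0,u]_{\mathbb Z}$, and restrict to $[\mathbf 0,u]_{\mathbb Z}$. Since $h$ is increasing, the result is $f$. The valuation of bidder $k+2$ is laminar concave. All valuations are nondecreasing, with marginal values at most $P$.

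At the stated prices, $\Phi_p(T)=\hat w(T)-w(T)\le0$, with equality if $|T|\le1$. Give bidder $k+1$ one unit from every group. Give bidder $g\le k$ one unit from every group except $g$. This uses $k$ units of each group; give the rest to bidder $k+2$. Every bidder receives a demanded bundle, however the units are chosen within the groups. So the stated vector is an equilibrium price vector.

For any allocation $(x_j)$, the difference $L(p)-\sum_jf_j(x_j)$ is the sum of the nonnegative numbers $V_j(p)-f_j(x_j)+p^\top x_j$. Hence every equilibrium price vector $p$ supports all of the allocations above. Let $i\in N_g$, and choose one of them in which bidder $k+1$ holds a unit of $i$. Removing that unit lowers her value by $q(g)$, so $p(i)\le q(g)$. Adding a unit of $i$ raises the value of bidder $g$ by $q(g)$, so $p(i)\ge q(g)$. □

### A.3 Proof of Theorem 1.2(ii)

Let $w=\varepsilon\mathbf 1$, and draw the $q(g)$ independently and uniformly from $(0,P-\varepsilon]$. Fix the random choices of the auction. We bound its probability of success over $q$.

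Write $a_p(g)=\pi_p(g)-q(g)$ and $a^t=a_{p^t}$. Then $\Phi_p(\emptyset)=0$, and $\Phi_p(T)=a_p(T)-\varepsilon(|T|-1)$ for $T\ne\emptyset$. No maximizer of $\Phi_p$ contains $g$ if
$$a_p(g)<\varepsilon\quad\text{and}\quad a_p(g)<\max\Big\{0,\ \max_{g'\ne g}a_p(g')\Big\}.\tag{8}$$
Indeed, the first inequality excludes sets with at least two elements, and the second excludes $\{g\}$.

Order the pairs $(t,g)$ lexicographically. Let $e(t,g)$ be the maximum of $0$ and all $a^{t'}(g')$ such that $(t',g')$ precedes $(t,g)$ and $g'\ne g$. Put
$$c_t(g)=\pi^t(g)-\min\{\varepsilon,e(t,g)\}.$$
Group $g$ is *exposed* in the first iteration $t$ with $q(g)\le c_t(g)+\rho$, and its *gain* is then $c_t(g)-q(g)$. In every earlier iteration $t'$, condition (8) holds on all of $B(p^{t'},\rho)$, because prices ascend. Call $g$ *lucky* if it is exposed with gain less than $2\varepsilon/k$, or if it is never exposed and $|a^t(g)|<\varepsilon$ in the last iteration.

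**Claim 1:** Each group is lucky with probability at most
$$\beta=\frac{R(\rho+2\varepsilon/k)+2\varepsilon}{P-\varepsilon}.$$

[Proof of Claim 1] Fix $q(g')$ for all $g'\ne g$, and take the run with $q(g)=P-\varepsilon$ as a reference. Suppose that the actual run and the reference run post the same vectors up to iteration $t$, and that $g$ has not been exposed in the actual run by the end of that iteration. Then it has not been exposed in the reference run either. By (8), the maximizers avoid $g$ in both runs, so the answers agree.

By induction, the runs post the same vectors up to and including the exposure of $g$, or to the end if $g$ is never exposed. In particular they have the same numbers $c_t(g)$ until then. So $g$ can be lucky only if $q(g)$ lies in one of at most $R$ intervals $(c_t(g)-2\varepsilon/k,\ c_t(g)+\rho]$, or within $\varepsilon$ of the last value of $\pi^t(g)$. All these intervals are determined by the reference run. [End of Proof of Claim 1]

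**Claim 2:** In a successful run, more than $k/2$ groups are lucky.

[Proof of Claim 2] By Lemma 3.1, success implies $|a^t(g)|<\varepsilon$ for all $g$ in the last iteration. Hence every unexposed group is lucky, and $a^t(g)<\varepsilon$ for all pairs $(t,g)$.

Consider the running maximum of $0$ and the numbers $a^t(g)$, in lexicographic order. Suppose that $g$ is exposed in iteration $t$. Its earlier values are less than $e(t,g)$, so the running maximum just before $(t,g)$ is $e(t,g)$. The gain of $g$ is $a^t(g)-e(t,g)$. If it is positive, the running maximum rises by this amount at $(t,g)$. The positive gains therefore sum to less than $\varepsilon$, and fewer than $k/2$ gains are at least $2\varepsilon/k$. [End of Proof of Claim 2]

By Markov's inequality, the success probability is at most $2\beta$. Averaging over the random choices of the auction gives $\alpha\le2\beta$. Hence
$$R(2\rho+4\varepsilon/k)\ge\alpha(P-\varepsilon)-4\varepsilon\ge\alpha P-5\varepsilon .\qquad\Box$$

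### A.4 Proof of Proposition 4.1 for Procedure Probe

Put $\gamma=5K\eta$, $\zeta=\eta/(3K)$, and $W=3(K+1)\gamma$. We first describe a computation that queries subgradients of $G$ at arbitrary points of a box $B(\bar p,W)$. We then carry it out with ascending prices. As in [18], only aggregate demand is used.

**Computation in a box.** We use the following bound for the projected subgradient method [3, Theorem 3.2]. Consider a convex function with subgradients of Euclidean norm at most $K$, on a compact convex set of Euclidean diameter at most $\Delta$. With step size $\Delta/(K\sqrt J)$, the value at the average of $J$ iterates is within $K\Delta/\sqrt J$ of the minimum. No function values are needed.

Take $J=n(KW/\zeta)^2$. For $l=0,\dots,3K+3$, the method gives $y_l\in B(\bar p,l\gamma)$ with $G(y_l)\le\varphi_{\bar p}(l\gamma)+\zeta$. By Proposition 2.1(ii),
$$\|y_l-\Gamma_{\bar p}(l\gamma)\|\le\zeta .$$
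Divide the segment from $\bar p$ to $y_l$ into $J$ equal parts, and query the $J+1$ endpoints. By convexity, $G(y_l)-G(\bar p)$ lies between the left and right Riemann sums of $v^\top(y_l-\bar p)$. These sums differ by at most $2KW/J\le\zeta$. We thus obtain numbers $d_l$ with
$$\big|d_l-\{\varphi_{\bar p}((l+1)\gamma)-\varphi_{\bar p}(l\gamma)\}\big|\le4\zeta\qquad(0\le l\le3K+2).$$
Since $W/\zeta=45K^2(K+1)$, this takes a fixed number $Q=K^{O(1)}$ of queries. All query points lie in $B(\bar p,W)$, whatever answers are given.

Choose $l\in\{1,\dots,3K+1\}$ with $d_{l+1}-d_{l-1}<\gamma/2$. To see that there is one, note that $\varphi_{\bar p}$ has at most $K$ breakpoints by Proposition 2.3(i). It is therefore linear on one of the $K+1$ intervals $[3j\gamma,3(j+1)\gamma]$ with $0\le j\le K$. Then $l=3j+1$ qualifies, since $8\zeta<\gamma/2$.

For any such choice, $\varphi_{\bar p}$ is linear on $[l\gamma,(l+1)\gamma]$. Indeed, a breakpoint inside would give $d_{l+1}-d_{l-1}\ge\gamma-8\zeta>\gamma/2$. The slope $-s$ and the set $X$ of Proposition 2.3(i) for this interval are now found exactly: $s$ is the integer nearest to $-d_l/\gamma$, and
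$$X=\{i\in N\mid y_{l+1}(i)-y_l(i)>\gamma/2\}.$$

**Ascending implementation.** Put $c=(Q+2)W$.

Step 0: Set $\bar p:=p$.

Step 1: Make the $Q$ queries above. When the $\nu$-th query point is $x_\nu$, post $x_\nu+\nu W\mathbf 1$ and use the reported subgradient as the answer.

Step 2: Post $\bar p+c\mathbf 1$. If the value $v(N)$ reported there differs from the one reported at $\bar p$, set $\bar p:=\bar p+c\mathbf 1$ and go to Step 1.

Step 3: Compute $l$, $s$, and $X$ as above, and return $s$, $X$, and $r=y_l+c\mathbf 1$.

The posted vectors ascend, and $r\ge\bar p+c\mathbf 1$. The number $v(N)$ is determined by the total number of units demanded, so it takes at most $mS+1$ values. By convexity it is nondecreasing along the line $p+t\mathbf 1$. Step 1 is therefore executed at most $mS+1\le K-1$ times. The bounds on the number and location of the vectors hold with
$$C=Kc/\eta=15K^2(K+1)(Q+2).$$

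**Claim:** In the last execution of Step 1, the answer to each query is a subgradient of $G$ at $x_\nu$.

[Proof of Claim] Let $\sigma$ be the common value of $v(N)$ at $\bar p$ and $\bar p+c\mathbf 1$. Then $t\mapsto G(\bar p+t\mathbf 1)$ has slope $\sigma$ on $[0,c]$. Apply (2) to both pairs in $\bar p\le x_\nu\le\bar p+W\mathbf 1$. This gives
$$G(x_\nu+t\mathbf 1)=G(x_\nu)+\sigma t\qquad(0\le t\le(Q+1)W).$$
The posted vector lies in the relative interior of this segment. An affine function that supports $G$ there agrees with $G$ on the whole segment. It therefore supports $G$ at $x_\nu$. [End of Proof of Claim]

Suppose that $s=0$. Then $\Gamma_{\bar p}(\lambda)=\Gamma_{\bar p}(l\gamma)$ for all $\lambda\ge l\gamma$. Proposition 2.4 with large $\lambda$ gives $p^*\le\Gamma_{\bar p}(l\gamma)\le\bar p+c\mathbf 1$, which proves (i).

Suppose that $s\ge1$, and put $y=\Gamma_{\bar p}(l\gamma)+c\mathbf 1$. Then $\|r-y\|\le\zeta$, and $(X,s)$ is admissible at $y$ by Proposition 2.3(i). Proposition 2.2 gives $E_{s'}(y)\le E_{s'}(\bar p)\le E_{s'}(p)$ for all $s'$. Finally, $\varphi_{\bar p}$ has slope at most $-s$ on $[0,\gamma]$, so $E_{s-1}(p)\ge E_{s-1}(\bar p)\ge\gamma$. This proves (ii). □

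### A.5 Proof of Lemma 4.2 for Algorithm TwoIncrement

Consider a non-final stage that starts at $p$. Let $y$ be as in Proposition 4.1(ii), let $t_0$ and $z$ be as in Proposition 2.3(ii), and put $\zeta=\eta/(3K)$.

If $t>0$, the subgradient reported at $a$ has $v(X)\le-s$. So in all cases
$$G(a)\le G(r)-st.\tag{9}$$
Since $E_s(y)=0$, we have $E_s(r)\le2K\zeta$. Hence $G(a)\le\varphi_r(t)+2K\zeta$, and Proposition 2.1(ii) gives $\|a-\Gamma_r(t)\|\le\eta$.

We next show that $p'$ is close to $z$. By (9), $G(y+t\chi_X)\le G(y)-st+2K\zeta$. Together with (3), this gives $t_0\ge t-2K\zeta$. The subgradient reported at $p'$ has $v(X)\ge-s+1$. If $t_0>t'$, it follows that
$$(-s+1)(t_0-t')\le G(r+t_0\chi_X)-G(p')\le-s(t_0-t')+2K\zeta,$$
where the second inequality uses the equality case of (3). So $t_0\le t'+2K\zeta$. Therefore $\|p'-z\|\le t'-t+\eta$.

Propositions 2.2, 2.3(ii), and 4.1(ii) now give
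$$E_{s-1}(p')\le2K(t'-t+\eta),\qquad E_{s'}(p')\le E_{s'}(p)+2K(t'-t+\eta)\quad(s'\ge0).\tag{10}$$
Also $E_{s-1}(p)\ge E_{s-1}(y)\ge t_0\ge t-\eta$. Combining this with Proposition 4.1(ii), we have
$$E_{s-1}(p)\ge\max\{5K\eta,\ t-\eta\}.\tag{11}$$

Call $s$ the *rate* of the stage. After a short stage of rate $s$, (10) gives $E_{s-1}\le4K\eta$. By (11) and the monotonicity of $E_s$ in $s$, the next stage has a smaller rate. So at most $K$ short stages occur in a row.

Now take two successive long stages, the first of rate $s$. By (10), at the start of the second one,
$$E_{s-1}\le2K(\delta+\eta)+4K^2\eta<\Lambda-\eta .$$
By (11), the second one has a smaller rate. So there are at most $K$ long stages, and at most $K+K(K+1)+1=(K+1)^2$ stages in total. □

### A.6 Necessity of an Additive Term

The next statement shows that the additive term in Theorem 1.3 cannot be omitted when $n$ is large. Its proof adapts the standard argument for a maximum of coordinate functions [17].

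**Proposition A.1.** *Let $u=\mathbf 1$, $m\ge n+1$, $P=3\varepsilon$, and $\rho=0$. A deterministic ascending auction that outputs an $\varepsilon$-approximate equilibrium price vector in every $P$-bounded market needs at least $n$ iterations in the worst case.*

*Proof.* Give every bidder the valuation $x\mapsto\max_i q(i)x(i)$, where $q\in[0,P]^n$. In an equilibrium some bidder receives nothing, so $p\ge q$. Every item is sold, so $p\le q$. Thus $q$ is the only equilibrium price vector.

Suppose that the auction always stops within $n-1$ iterations. Each iteration has finitely many possible answers, so only finitely many price vectors can be posted. Choose $q\in(2\varepsilon,3\varepsilon)^n$ so that, for each of these vectors $p$, the numbers $q(i)-p(i)$ are distinct.

In the run on $q$, some item $i$ never maximizes $q(i)-p^t(i)$. Replace $q(i)$ by $0$. If the best utility at $p^t$ is positive, the demanded bundles still consist of the best item together with any items of price zero. Otherwise all prices are positive, and item $i$ is in no demanded bundle in either market. So the two runs coincide, while the equilibrium prices of item $i$ differ by more than $2\varepsilon$. □
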